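\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Var}{Var}
\newcommand{\hn}{$\mathcal{H}_2$ }
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Scalable Voltage Control with Local Relative Feedback: The Critical Network Dimension Is One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask which multi-terminal DC grids can be regulated by one slack bus and local feedback from voltage differences, with a per-terminal \hn norm that stays bounded as the grid grows. We use the linear resistive model with uniform capacitances, on an arbitrary connected graph. Let $\Gamma(r)$ be the average reciprocal size of the $r$-hop neighborhoods, where those that contain the slack bus count as zero. We show that static relative feedback of bounded range and gain always has a squared \hn norm of order at least $\sum_r\Gamma(r)$. For every $\delta\in(0,1]$, we construct a linear time-invariant controller of this kind that achieves order $\sum_r(r+1)^\delta\Gamma(r)$. It cancels the line currents, and its range is large but depends only on $\delta$. The norm can therefore be kept bounded whenever neighborhoods grow at least as $r^d$ with $d>1$, even in radial grids, and it cannot when they grow linearly. On every graph, including a line, the variance of every terminal can be made $O(n^\delta)$, where $n$ is the number of terminals.
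\end{abstract}

\section{Introduction}

The voltages of a multi-terminal high-voltage DC (MTDC) grid must be kept near their nominal values despite fluctuating currents at all terminals. Andreasson, Tegling, Sandberg and Johansson~\cite{ATSJ} asked which controllers continue to do so as the grid grows. With a single slack bus, they found that the mean voltage variance grows at least as $n$ on a line of $n$ terminals and at least as $\log n$ on a planar lattice. With droop control, it is bounded on every graph. They attribute the difference to \emph{absolute} feedback: under droop control, each terminal knows its own deviation from the nominal voltage.

Is absolute feedback necessary? The question reaches beyond DC grids, because the same equations describe consensus and formation control, where often only \emph{relative} measurements exist. Bamieh, Jovanovi\'c, Mitra and Patterson~\cite{BJMP} showed that local, spatially invariant relative feedback gives bounded variance on a lattice only in three or more dimensions. Tegling, Mitra, Sandberg and Bamieh~\cite{TMSB} extended this limitation to a class of dynamic controllers. Asymmetric gains improve stability margins~\cite{HaoBarooah}. For the directed lattices of Lin, Fardad and Jovanovi\'c, they also reduce the variance on a line to order $\sqrt n$, but the variance remains logarithmic in two dimensions~\cite{LFJ1,LFJ2}. On other graphs, symmetric feedback is governed by effective resistances and by the spectral dimension~\cite{PattersonBamieh}. The right notion of dimension for general networks is raised as an open question in~\cite[Sec.~7.3]{TeglingSandberg}.

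The objective of this paper is to estimate the best performance of static relative feedback with bounded range and gain, on every connected graph and with no symmetry imposed on the gains. We prove upper and lower bounds that depend only on how many terminals lie within $r$ hops of each other, and that differ by an arbitrarily small power of $r$. They show that the relevant dimension is the exponent of volume growth, and that its critical value is one. In particular, some radial grids whose mean effective resistance grows polynomially can be made scalable without absolute feedback.

The upper bound requires a new controller. Under consensus-type feedback, the variance of a terminal is the expected time that two independent random walkers started there spend together. We send the walkers through a hierarchy of random delays. Each delay separates them in time by much more than the length of the route that they must share next. Volume growth provides the room for this, since a region of small diameter then holds many long delay lines. The memory that the walkers need is stored in their positions, so the controller has no states of its own.

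Three ingredients come from elsewhere. Giving a walk memory by enlarging its state space is the lifting idea of~\cite{DHN,CLP}. Varying a walker's speed on many time scales adapts the unpredictable paths of Benjamini, Pemantle and Peres~\cite{BPP} and, most closely, of H\"aggstr\"om and Mossel~\cite{HM}. Listing the vertices of a tree in steps of at most three hops is due to Sekanina~\cite{Sekanina}.

Section~\ref{sec:model} introduces the model. Section~\ref{sec:bounds} states the main theorem and proves the lower bound, and Section~\ref{sec:construction} proves the upper bound. We derive scaling laws in Section~\ref{sec:scaling} and discuss limitations in Section~\ref{sec:conclusions}.

\section{Model and problem setup}
\label{sec:model}

\subsection{Notation}
Let $\mathcal G$ be a connected graph on the terminals $\{1,\dots,n\}$, $n\ge2$, whose edges are the lines. Denote by $\mathcal N_i$ the set of neighbors of $i$, by $d_G$ the distance in hops, and by $B(i,r)=\{j:d_G(i,j)\le r\}$ the ball of radius $r$ around $i$.

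\subsection{Model}
As in~\cite{ATSJ}, the lines are resistive, and the deviation $V_i$ from the nominal voltage obeys
\begin{equation*}
C_i\dot V_i=-\sum_{j\in\mathcal N_i}\frac{V_i-V_j}{R_{ij}}+u_i+w_i .
\end{equation*}
Here $u_i$ is the controlled current and $w_i$ is a disturbance.

\begin{assumption}[Uniform terminals]
\label{ass:uniform}
The capacitances are equal, with units chosen so that $C_i=1$. The $w_i$ are independent Gaussian white noises of unit intensity.
\end{assumption}

\subsection{Slack bus control with relative feedback}
Terminal $1$ is the slack bus, so $V_1\equiv0$. Plain slack bus control sets $u_i=0$ elsewhere. We allow instead
\begin{equation*}
u_i=-\sum_{j\ne i}k_{ij}(V_i-V_j),\qquad i\ne1 .
\end{equation*}
Let $a_{ij}=k_{ij}+1/R_{ij}$ for $j\in\mathcal N_i$, and $a_{ij}=k_{ij}$ otherwise. The closed loop is
\begin{equation}
\label{eq:closed}
\dot V_i=-\sum_{j\ne i}a_{ij}(V_i-V_j)+w_i,\qquad i\ne1 .
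\tag{$\mathcal S_a$}
\end{equation}

\begin{definition}[Admissible feedback]
The weights $a$ are \emph{$h$-admissible}, for an integer $h\ge1$, if $a_{ij}=0$ whenever $d_G(i,j)>h$, and $\sum_{j\ne i}|a_{ij}|\le1$ for all $i$.
\end{definition}

The bound $1$ is a normalization, since multiplying $a$ by $g$ divides all variances by $g$. If the total line conductance at each terminal is bounded, then bounded weights $a_{ij}$ correspond to bounded gains $k_{ij}$. Only terminals within $h$ hops of the slack bus have any direct access to the nominal voltage.

\subsection{Performance metric}
Let $A$ be the $n\times n$ matrix with zero first row, off-diagonal entries $a_{ij}$ in the other rows, and zero row sums. The steady-state variance of $V_i$ is
\begin{equation}
\label{eq:variance}
\sigma_i^2=\int_0^\infty\sum_{j\ne1}[e^{At}]_{ij}^2\dd t .
\end{equation}
We use the metric of~\cite{ATSJ}, the squared \hn norm from $w$ to $V/\sqrt n$:
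\begin{equation*}
\|\mathcal S_a\|_{\mathcal H_2}^2=\frac1n\sum_{i\ne1}\sigma_i^2 .
\end{equation*}

\section{Bounds on the optimal $\mathcal H_2$ norm}
\label{sec:bounds}

For integers $r\ge0$ and for $\delta\in[0,1]$, define
\begin{align*}
\Gamma(r)&=\frac1n\sum_{i:\,d_G(i,1)>r}\frac1{|B(i,r)|},\\
\Phi_\delta&=\sum_{r\ge0}(r+1)^\delta\,\Gamma(r).
\end{align*}
The function $\Gamma$ is nonincreasing, and $\Phi_\delta\ge\Gamma(0)\ge1/2$. Our main result is the following.

\begin{theorem}[Performance of local relative feedback]
\label{th:main}
Let Assumption~\ref{ass:uniform} hold.

(a) On every connected graph, all $h$-admissible weights satisfy
\begin{equation*}
\|\mathcal S_a\|_{\mathcal H_2}^2\ge\frac{\Phi_0}{80h}.
\end{equation*}

(b) For every $\delta\in(0,1]$ there are constants $h$ and $C$, depending only on $\delta$, such that every connected graph has nonnegative $h$-admissible weights with
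\begin{equation*}
\|\mathcal S_a\|_{\mathcal H_2}^2\le C\,\Phi_\delta
\qquad\text{and}\qquad
\max_i\sigma_i^2\le Cn^\delta .
\end{equation*}
The poles of this closed loop are real and lie in $[-1,-1/C]$.
\end{theorem}

Part (a) holds terminal by terminal, and also for nonlinear and time-varying feedback. Its proof combines a propagation estimate of Lieb--Robinson type~\cite{LR} with a Cram\'er--Rao argument.

\begin{theorem}[Lower bound]
\label{th:lower}
Let $V_1\equiv0$ and $\dot V_i=f_i(t,V)+w_i$ for $i\ne1$, with $w$ as in Assumption~\ref{ass:uniform} and $V(0)$ deterministic. Suppose that $f_i$ and its first derivatives in $V$ are continuous, that $f_i$ depends on $V$ only through the differences $V_j-V_i$, $j\in B(i,h)$, and that $\sum_{j\ne i}|\partial f_i/\partial V_j|\le1$. Then, for all $T\ge n$,
\begin{equation*}
\Var V_i(T)\ge\frac{S_i}{80h},\qquad
S_i=\sum_{0\le r<d_G(i,1)}\frac1{|B(i,r)|}.
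\end{equation*}
\end{theorem}

\begin{proof}
Fix $i\ne1$ and put $f_1=0$. Along any trajectory, the Jacobian of $f$ has zero row sums, absolute row sums at most $2$, and no entries between terminals more than $h$ hops apart. Let $P(t)$ be the transition matrix of the linearized system from time $T-t$ to time $T$. Its rows sum to one. The $m$th term of its Peano--Baker series has absolute row sums at most $(2t)^m/m!\le(2et/m)^m$, and it reaches at most $mh$ hops.

Let $t\le(r+1)/(20h)$. A term that reaches from $i$ to the outside of $B(i,r)$ has $m\ge\max(1,20t)$. Hence
\begin{equation}
\label{eq:cone}
\sum_{j\in B(i,r)}P_{ij}(t)\ge1-\sum_{m\ge1}(e/10)^m\ge\frac12 .
\end{equation}
Define a deterministic input $g$ as follows. For $0\le r<d_G(i,1)$ and $r\le20ht<r+1$, let $g(T-t)$ be the indicator vector of $B(i,r)$ divided by $|B(i,r)|$. Let $g=0$ at all other times. Then $g_1=0$ and $\int\|g\|^2=S_i/(20h)$.

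Replace $w$ by $w+\epsilon g$. The derivative of $V_i(T)$ in $\epsilon$ is $\int_0^T[P(t)g(T-t)]_i\dd t$. It is bounded, and by~\eqref{eq:cone} it is at least $S_i/(40h)$. By Gaussian integration by parts, its expectation at $\epsilon=0$ is the covariance of $V_i(T)$ and $\int_0^Tg^{\mathsf T}w\dd t$. The Cauchy--Schwarz inequality gives
\begin{equation*}
\Big(\frac{S_i}{40h}\Big)^2\le\frac{S_i}{20h}\Var V_i(T).\qedhere
\end{equation*}
\end{proof}

Since $\frac1n\sum_iS_i=\Phi_0$, Theorem~\ref{th:main}(a) follows by letting $T\to\infty$.

\section{Construction of the controller}
\label{sec:construction}

In this section we prove Theorem~\ref{th:main}(b). For nonnegative weights, $[e^{At}]_{ij}$ is the probability that a particle started at $i$ is at $j$ at time $t$, if it jumps with rates $a$ and is absorbed at the slack bus. By~\eqref{eq:variance}, we must design a particle that makes short jumps and whose position is hard to predict.

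Fix $\delta\in(0,1]$, write $\Phi=\Phi_\delta$, and set
\begin{equation*}
\gamma=\delta/24,\qquad H=\lceil8/\gamma\rceil,\qquad\kappa=H+1 .
\end{equation*}
Let $\nu$ be the least integer with $(1+\gamma)^{\nu-1}\ge1/\gamma$, and let
\begin{equation*}
Q=5\nu2^H,\qquad h=6Q .
\end{equation*}
The symbol $\lesssim$ denotes an inequality up to a factor that depends only on $\delta$.

\subsection{Ordering the terminals}
We first list the terminals so that long stretches of the list typically have small diameter. Call two terminals \emph{close} if they are at most three hops apart. For a set $I$ of terminals, let $D(I)$ be the diameter of the graph on $I$ whose edges are the close pairs.

\begin{lemma}[Ordering]
\label{lem:order}
The terminals can be listed, starting with the slack bus, so that consecutive terminals are close and the following holds. For all disjoint intervals $I_1,\dots,I_q$ of the list and all real $r\ge1$,
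\begin{equation*}
\sum_{m=1}^qD(I_m)\lesssim qr+n\Phi r^{-\delta/2}.
\end{equation*}
\end{lemma}

\begin{proof}
\emph{Step 1: nets.} For $k\ge1$, let $Y_k$ be a maximal set of terminals that contains $1$ and has pairwise distances greater than $2^{k+1}$. Let $Y_0$ consist of all terminals. We claim that
\begin{equation}
\label{eq:net}
2^k(|Y_k|-1)\lesssim n\Phi\,2^{-k\delta/2}.
\end{equation}
This is clear for $k=0$. For $k\ge1$ the balls $B(y,2^k)$, $y\in Y_k$, are disjoint, so at most $n4^{-k}$ of them have more than $4^k$ elements. Consider any other center $y\ne1$, and put $\rho=\lfloor2^k/(2k)\rfloor$. The $2k$ ratios
\begin{equation*}
|B(y,(m+1)\rho)|\,/\,|B(y,m\rho)|,\qquad0\le m<2k,
\end{equation*}
have product at most $4^k$, so one of them is at most $2$. For that $m$, each $i\in B(y,m\rho)$ has $d_G(i,1)>\rho$ and $B(i,\rho)\subseteq B(y,(m+1)\rho)$. These terminals together contribute at least $1/2$ to $n\Gamma(\rho)$. Thus
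\begin{equation*}
|Y_k|-1\le n4^{-k}+2n\Gamma(\rho).
\end{equation*}
Since $\Gamma$ is nonincreasing, $\Gamma(\rho)\le2\Phi(\rho+1)^{-1-\delta}$. Together with $\rho+1\ge2^k/(2k)$, this gives~\eqref{eq:net}.

\emph{Step 2: a spanning tree.} We construct nested trees $\mathcal T_k$ containing $Y_k$ by downward induction. For large $k$, $\mathcal T_k$ is the single vertex $1$. Given $\mathcal T_{k+1}$, let each terminal outside it point to a neighbor that is nearer to it. Form $\mathcal T_k$ by adding the paths that start in $Y_k$ and follow the pointers. By maximality of $Y_{k+1}$, these paths have length at most $2^{k+2}$.

The tree $\mathcal T_0$ is spanning, and summing~\eqref{eq:net} shows that $\mathcal T_k$ has $\lesssim n\Phi2^{-k\delta/2}$ edges. Every terminal is joined to $\mathcal T_k$ by fewer than $2^{k+2}$ edges of $\mathcal T_0$. Hence every path in $\mathcal T_0$ has at most $2^{k+3}$ edges outside $\mathcal T_k$.

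\emph{Step 3: the list.} Traverse $\mathcal T_0$ depth first from terminal $1$, crossing each edge twice. List a terminal of even depth at its first visit and a terminal of odd depth at its last visit. Every second step of the traversal leaves a terminal of odd depth. If it goes down, it ends at a listing time, and if it goes up, it starts at one. Consecutive listing times therefore differ by at most three.

For an interval $I$, consider the part of the traversal between its first and last listing times. This part covers a subtree, each vertex of which is within one hop of $I$. Take a path in the subtree between two terminals of $I$, and replace each interior vertex by a terminal of $I$ within one hop. Consecutive terminals in the resulting sequence are close. So $D(I)$ is at most the diameter of the subtree, which is at most $2^{k+3}$ plus the number of steps that this part takes in $\mathcal T_k$.

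Disjoint intervals use disjoint steps, and each edge of $\mathcal T_k$ is crossed twice in total. Choosing $r\le2^k<2r$ proves the lemma.
\end{proof}

\subsection{An unpredictable clock}
The $m$th jump of a particle with a constant jump rate can be predicted to within a time of order $\sqrt m$. A few bits of memory make the prediction much harder.

\begin{definition}[$s$-clock]
Let $s\ge2$ and $\mu=\lceil s^{1/H}\rceil$. An \emph{$s$-clock} has bits $b_1,\dots,b_H\in\{0,1\}$. The wait until its next tick is exponential with mean $1+\sum_kb_k$. At each tick, independently for each $k$, bit $k$ is redrawn uniformly with probability $\mu^{-k}$.
\end{definition}

\begin{lemma}[Dispersion]
\label{lem:clock}
Let $F_m(t)$ be the probability that an $s$-clock has ticked exactly $m$ times by time $t$. For any initial bits,
\begin{equation*}
\sum_{0\le m<10s}\int_0^\infty F_m(t)^2\dd t\lesssim s^{\gamma/4}.
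\end{equation*}
\end{lemma}

\begin{proof}
Let $\tau_l\in[1,\kappa]$ be the mean of the wait after tick $l$, where $l=0$ refers to the first wait. Conditioning on the bits gives the Fourier transform
\begin{equation}
\label{eq:fourier}
\hat F_m(\omega)=\mathrm E\Big[\frac{\tau_m}{1+\ii\omega\tau_m}\prod_{l<m}\frac1{1+\ii\omega\tau_l}\Big].
\end{equation}
By Plancherel's theorem, it suffices to bound the integral of $\Psi(\omega)=\sum_{m<10s}|\hat F_m(\omega)|^2$.

We always have $|\hat F_m|^2\le\kappa^2(1+\omega^2)^{-m-1}$, so $\Psi\le\kappa^2\min(10s,\omega^{-2})$. The frequencies $|\omega|\le1/(3\mu^{H+1})$ and $|\omega|>1/(3\mu)$ thus contribute $\lesssim\mu$. It remains to treat, for $k=1,\dots,H$, the band
\begin{equation*}
\frac1{3\mu p}<|\omega|\le\frac1{3p},\qquad p=\mu^k .
\end{equation*}

Among the ticks $1,\dots,m$, take $\lfloor m/(3p)\rfloor$ disjoint windows of $3p$ consecutive ticks. Call a window \emph{good} if bit $k$ is redrawn in its first and last thirds but not in its middle third. Since $p\ge2$, we have $\frac14\le(1-1/p)^p\le\frac12$. The windows are therefore good independently, each with probability at least $1/16$. In a good window, a single fair draw of bit $k$ governs a run of between $p$ and $3p$ waits, all with index below $m$.

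Condition on all redraw times and on all draws except these. The expectation in~\eqref{eq:fourier} then has a factor $(Z_0+Z_1)/2$ for each good window, where $Z_b$ is the product of $(1+\ii\omega\tau_l)^{-1}$ over the run when the draw is $b$. Changing the draw from $0$ to $1$ turns each term in the same direction, by an angle
\begin{equation*}
\int_\tau^{\tau+1}\frac{|\omega|\dd u}{1+\omega^2u^2}\in\Big[\frac{|\omega|}{1+\kappa^2},\,|\omega|\Big].
\end{equation*}
The angle $\varphi$ between $Z_0$ and $Z_1$ thus lies between $1/(3\mu(1+\kappa^2))$ and $1$. As $|Z_0|,|Z_1|\le1$, the factor has modulus at most $\cos(\varphi/2)\le1-c\mu^{-2}$, where $c>0$ depends only on $\delta$. Averaging over the conditioning gives
\begin{equation*}
|\hat F_m(\omega)|\le\kappa\Big(1-\frac{c}{16\mu^2}\Big)^{\lfloor m/(3p)\rfloor}.
\end{equation*}
Hence $\Psi\lesssim p\mu^2$ on a band of measure at most $1/p$. The $H$ bands contribute $\lesssim\mu^2\le4s^{2/H}\le4s^{\gamma/4}$.
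\end{proof}

\subsection{Sites, blocks and delay circuits}
Let $N=\lfloor(n-1)/Q\rfloor$. If $N<2$, all terminals are within $h$ hops of the slack bus, and taking $a_{i1}=1$ as the only nonzero weights proves the theorem. Assume that $N\ge2$.

Group the last $QN$ terminals of the list into $N$ consecutive \emph{sites} of $Q$ terminals each. Each of the fewer than $Q$ remaining terminals $i\ne1$ gets the single weight $a_{i1}=1$ and has variance $1/2$. Two sites are \emph{adjacent} if they contain a close pair of terminals, so consecutive sites are adjacent. Terminals in equal or adjacent sites are within $h$ hops of each other. The first site and the remaining terminals are within $h$ hops of the slack bus.

Put $s_0=1$ and $s_1=2$. For $\ell\ge1$, let $s_{\ell+1}$ be the least power of two that is at least $s_\ell^{1+\gamma}$. Stop at the first index $L$ with $s_L\ge N$, and reset $s_L=N$. The scales at least double at each step except possibly the last. With $s_\ell=1$ for $\ell<0$, they satisfy
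\begin{equation}
\label{eq:scales}
s_{\ell-1}\le s_\ell\le2s_{\ell-1}^{1+\gamma},\qquad s_{\ell-\nu}\le s_\ell^\gamma .
\end{equation}

Cut the sequence of sites into \emph{blocks of level $\ell$}, each of $s_\ell$ sites, and join any remainder to the last block. These partitions are nested, and a block of level $\ell$ has fewer than $2s_\ell$ sites. Write $X_\ell(x)$ for the block containing the site $x$, with $X_\ell(x)=\{x\}$ for $\ell\le0$.

The first site of a block $X$ is its \emph{root}. Fix a shortest-path tree from the root in the adjacency graph of the sites of $X$, and let $D_X$ be one plus its depth. Lemma~\ref{lem:order}, with $r=\sqrt{s_\ell}$, $q\le N/s_\ell$ and $n\le2QN$, gives
\begin{equation}
\label{eq:diam}
\sum_{X\text{ of level }\ell}D_X\lesssim\Phi Ns_\ell^{-6\gamma}.
\end{equation}

For $1\le\ell\le L$, let
\begin{equation*}
M_\ell=\lfloor s_\ell^{2\gamma}\rfloor,\qquad T_\ell=\lfloor s_\ell^{1-4\gamma}\rfloor .
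\end{equation*}
Split the first $M_\ell T_\ell$ sites of each block $X$ of level $\ell$ into $M_\ell$ \emph{segments} of $T_\ell$ consecutive sites. The \emph{delay circuit} of $X$ is the following random route. It starts at the root of any block of level $\ell-1$ inside $X$, and has five phases.
\begin{enumerate}
\item Climb the tree to the root of $X$.
\item Descend the tree to the first site of a uniformly chosen segment.
\item Advance along that segment to its $U$th site, with $U$ independent and uniform on $\{1,\dots,T_\ell\}$.
\item Return along the segment to its first site.
\item Climb the tree to the root of $X$.
\end{enumerate}
The route then enters phase 1 of level $\ell+1$ at the same site. If $\ell=L$, it moves to the slack bus instead.

A \emph{stop} is a triple (level, phase, site) that some route can visit. A change of phase or level counts as a move. Within a circuit, a route visits fewer than $10s_\ell$ stops, all distinct.

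The route is a Markov chain on the stops. In phase 2, given the past, the destination is uniform among the segments that start in the subtree rooted at the current site. In phase 3, the route turns at the $u$th site with conditional probability $1/(T_\ell-u+1)$. All other moves are deterministic.

Let $W_\ell$ be the set of sites that carry a stop of level $\ell$. By~\eqref{eq:scales}, a block $X$ of level $\ell$ contains at most $4s_\ell^\gamma$ blocks of level $\ell-1$. Its circuit therefore uses at most $M_\ell T_\ell+(M_\ell+4s_\ell^\gamma)D_X$ sites. By~\eqref{eq:diam},
\begin{equation}
\label{eq:sparse}
|W_\ell|\lesssim\Phi Ns_\ell^{-2\gamma}.
\end{equation}

A particle at level $\ell$ follows the route by moving at the ticks of an $s_\ell$-clock that is independent of the route. Whenever its level changes, all bits are redrawn.

\subsection{Realization as static feedback}
A site may carry stops of many levels, but it has only $Q$ terminals. We therefore prune the circuits. For a site $z$, let $\lambda(z)$ be the largest $\ell$ with $z\in W_\ell$. Delete all stops at $z$ of level at most $\lambda(z)-\nu$. Any move into a deleted stop is \emph{redirected} to a fixed stop of level $\lambda(z)$ at $z$. The sets $W_\ell$ continue to refer to the circuits before pruning.

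At most $5\nu$ stops now remain at each site. We can thus assign a separate terminal of the site to each pair consisting of a remaining stop and a value of the $H$ bits. The unassigned terminals of a site have level $0$. From such a terminal, the particle moves at rate one to phase 1 of level $1$ at the same site, subject to redirection.

The particle is now a Markov chain on the terminals, and we let $a_{ij}$ be its jump rates. The corresponding control law is
\begin{equation}
\label{eq:law}
u_i=\sum_{j\in\mathcal N_i}\frac{V_i-V_j}{R_{ij}}-\sum_{j\ne i}a_{ij}(V_i-V_j).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Every jump spans at most $h$ hops, and the total rate out of each terminal $i\ne1$ lies in $[1/\kappa,1]$. The weights are therefore $h$-admissible. The level never decreases and no stop can be visited twice. So the system matrix is triangular in a suitable order, and the poles lie in $[-1,-1/\kappa]$.

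Let $i$ be a terminal of a site $x$. Since the blocks are nested, a particle started at $i$ stays in $X_\ell(x)$ while it is at level $\ell$, even after redirections. Let $p_{iy}(t)$ be the probability that it is at the stop $y$ at time $t$, and put
\begin{equation*}
E_\ell(i)=\int_0^\infty\sum_{y\text{ of level }\ell}p_{iy}(t)^2\dd t .
\end{equation*}
Adding probabilities over the bit values can only increase a sum of squares, and no jump leads to level $0$. Hence~\eqref{eq:variance} gives
\begin{equation}
\label{eq:split}
\sigma_i^2\le\frac12+\sum_{\ell=1}^LE_\ell(i).
\end{equation}

\emph{Step 1: a bound for all terminals.} We claim that
\begin{equation}
\label{eq:crude}
E_\ell(i)\lesssim s_\ell^{\gamma/4}.
\end{equation}
By Jensen's inequality, we may condition on whether, when and in which state the particle first has level $\ell$. After that time, pruning can only remove it from this level early, so we may use the unpruned circuit. By Jensen's inequality again, we may also condition on the route. Its stops are distinct and the clock is independent of it. The resulting quantity is therefore at most $\sum_{m<10s_\ell}\int F_m^2$, and Lemma~\ref{lem:clock} applies.

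Summing~\eqref{eq:crude} over the levels gives $\sigma_i^2\lesssim n^{\gamma/4}\le n^\delta$.

\emph{Step 2: few sites are affected by high-level redirections.} For $\ell\ge2$, call $x$ \emph{$\ell$-regular} if
\begin{equation*}
X_{k-\nu}(x)\cap W_k=\emptyset\qquad\text{for all }\ell-1\le k\le L .
\end{equation*}
By~\eqref{eq:scales} and~\eqref{eq:sparse}, the number of other sites is at most
\begin{equation}
\label{eq:irregular}
\sum_{k\ge\ell-1}2s_{k-\nu}|W_k|\lesssim\Phi Ns_{\ell-1}^{-\gamma}\lesssim\Phi Ns_\ell^{-\gamma/2}.
\end{equation}

Suppose that $x$ is $\ell$-regular. Then $x\notin W_k$ for $k\ge\ell-1$, so the particle starts below level $\ell-1$. A redirection into level $k$ replaces a move into a stop of level at most $k-\nu$. It therefore occurs at a site of $X_{k-\nu}(x)\cap W_k$, which is impossible for $k\ge\ell-1$. Consequently, the particle enters level $\ell-1$ at the root of $X_{\ell-2}(x)$, and it runs through the complete circuits of $X_{\ell-1}(x)$ and $X_\ell(x)$.

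\emph{Step 3: a bound for regular sites.} Let $x$ be $\ell$-regular. Given the segment chosen at level $\ell-1$, the number of moves made at that level is a constant plus $2U$. It is uniform on $T_{\ell-1}$ distinct values and independent of the clock. The sum over $m$ of the densities of the $m$th tick time is the expected tick rate, which is at most one. So the time spent at level $\ell-1$ has a density bounded by $1/T_{\ell-1}$. This time is independent of the earlier history. Hence the time of entry into level $\ell$ also has a density bounded by $1/T_{\ell-1}$.

Let $\pi(y)$ be the probability of visiting a stop $y$ of level $\ell$. The expected time spent there is at most $\kappa\pi(y)$. The motion after entry is independent of the time of entry, so
\begin{equation*}
\sup_tp_{iy}(t)\le\frac{\kappa\pi(y)}{T_{\ell-1}},\qquad\int_0^\infty p_{iy}(t)\dd t\le\kappa\pi(y).
\end{equation*}
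Write $X=X_\ell(x)$. A route visits at most $3D_X$ stops in phases 1, 2 and 5. Each of the $2M_\ell T_\ell$ stops in phases 3 and 4 has $\pi(y)\le1/M_\ell$. Therefore
\begin{equation*}
E_\ell(i)\le\frac{\kappa^2}{T_{\ell-1}}\sum_y\pi(y)^2
\le\frac{\kappa^2}{T_{\ell-1}}\Big(3D_X+\frac{2T_\ell}{M_\ell}\Big).
\end{equation*}
Here $T_\ell/M_\ell\lesssim s_\ell^{1-6\gamma}$. Also $1/T_{\ell-1}\lesssim s_\ell^{-1+5\gamma}$, by~\eqref{eq:scales} and $(1-4\gamma)/(1+\gamma)\ge1-5\gamma$. Each block has fewer than $2Qs_\ell$ terminals, so~\eqref{eq:diam} yields
\begin{equation}
\label{eq:regular}
\sum_{i\text{ in $\ell$-regular sites}}E_\ell(i)\lesssim\Phi Ns_\ell^{-\gamma}.
\end{equation}

\emph{Step 4: summation.} For $\ell\ge2$, we use~\eqref{eq:regular} on the regular sites, and~\eqref{eq:crude} with~\eqref{eq:irregular} on the others. This gives
\begin{equation*}
\sum_iE_\ell(i)\lesssim\Phi Ns_\ell^{-\gamma/4}.
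\end{equation*}
For $\ell=1$, the same bound follows from~\eqref{eq:crude}. Since $\sum_\ell s_\ell^{-\gamma/4}\lesssim1$, inequality~\eqref{eq:split} gives $\sum_i\sigma_i^2\lesssim\Phi n$.
\end{proof}

\section{Performance scaling in large networks}
\label{sec:scaling}

Theorem~\ref{th:main} locates the threshold for scalability at linear volume growth.

\begin{corollary}[Critical dimension]
\label{cor:dimension}
Let Assumption~\ref{ass:uniform} hold, and let $\alpha,\beta>0$.

(a) Suppose that $d>1$ and that $|B(i,r)|\ge\alpha(r+1)^d$ for all $i$ and all $r<d_G(i,1)$. Then there are $h$-admissible weights with $\|\mathcal S_a\|_{\mathcal H_2}^2\le C/\alpha$, where $h$ and $C$ depend only on $d$.

(b) Suppose that $|B(i,r)|\le\beta(r+1)$ for all $i$ and $r$. Then all $h$-admissible weights satisfy
\begin{equation*}
\|\mathcal S_a\|_{\mathcal H_2}^2\ge\frac1{160\beta h}\log\frac n{2\beta}.
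\end{equation*}
\end{corollary}

\begin{proof}
In case (a), $\Gamma(r)\le\alpha^{-1}(r+1)^{-d}$. Apply Theorem~\ref{th:main}(b) with $\delta=\min(1,(d-1)/2)$. In case (b), let $r+1\le n/(2\beta)$. At least half of the terminals lie outside $B(1,r)$, so $\Gamma(r)\ge1/(2\beta(r+1))$. Apply Theorem~\ref{th:main}(a).
\end{proof}

For comparison, the squared norm under plain slack bus control is $\frac1{2n}\mathrm{tr}\,\tilde{\mathcal L}_R^{-1}$, where $\tilde{\mathcal L}_R$ is the grounded Laplacian~\cite{ATSJ}. This is half the mean effective resistance to the slack bus. If degrees and resistances are bounded, symmetric $h$-admissible weights improve on it by at most a constant factor. Indeed, expanding each $V_i-V_j$ along a path of at most $h$ lines bounds their quadratic form by a constant times that of $\tilde{\mathcal L}_R$. Asymmetry is therefore essential in Theorem~\ref{th:main}(b).

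\begin{table}[t]
\caption{Order of the squared \hn norm for unit resistances. In the last column, $\delta>0$ is arbitrary and the range $h$ is a sufficiently large constant, which may depend on $\delta$.}
\label{tab:scaling}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Network}&\textbf{Slack bus only}&\textbf{Best relative feedback}\\
\hline
Line&$n$&between $\log n$ and $n^\delta$\\
Comb&$n^{1/2}$&between $\log n$ and $n^\delta$\\
Vicsek tree&$n^{\log3/\log5}$&bounded\\
Square lattice&$\log n$&bounded\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:scaling} gives four examples. The two middle rows show that effective resistance does not predict what relative feedback can achieve. The comb has $\sqrt n$ teeth of length $\sqrt n$. A fixed fraction of its terminals see only a line up to a radius of order $\sqrt n$, so $\Phi_0$ is of order $\log n$. The Vicsek tree (see~\cite{PattersonBamieh}) has a larger mean resistance, of order about $n^{0.68}$. Its balls, however, grow with exponent $\log5/\log3>1$, so Corollary~\ref{cor:dimension}(a) applies.

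The upper bound carries over to double integrators with absolute velocity feedback and relative position feedback, a standard model for vehicle formations~\cite{BJMP,LFJ1}.

\begin{corollary}[Second-order dynamics]
Let $a$ be the weights of Section~\ref{sec:construction}, and let $a_i=\sum_{j\ne i}a_{ij}$. Consider $\xi_1\equiv0$ and
\begin{equation*}
\ddot\xi_i=-(1+a_i)\dot\xi_i-\sum_{j\ne i}a_{ij}(\xi_i-\xi_j)+w_i,\qquad i\ne1,
\end{equation*}
with $w$ as in Assumption~\ref{ass:uniform}. The steady-state variances of the $\xi_i$ have mean at most $C\Phi_\delta$ and maximum at most $Cn^\delta$, where $C$ depends only on $\delta$.
\end{corollary}

\begin{proof}
With Laplace variable $\zeta$, the dynamics read
\begin{equation*}
(\zeta+1)(\zeta+a_i)\xi_i=\sum_{j\ne i}a_{ij}\xi_j+w_i .
\end{equation*}
Let the particle pause at each terminal for an independent exponential time of mean one before its usual wait. The impulse response from $w_j$ to $\xi_i$ is then the probability that the particle started at $i$ is in its usual wait at $j$. The pauses multiply~\eqref{eq:fourier} by $(1+\ii\omega)^{-m-1}$, which has modulus at most one, so Lemma~\ref{lem:clock} still holds. The tick rate remains at most one, and the routes and the expected usual waits are unchanged. The proof of Theorem~\ref{th:main}(b) therefore applies as before.
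\end{proof}

\section{Summary and Conclusions}
\label{sec:conclusions}

We bounded the best \hn performance of static relative feedback with bounded range and gain, for a resistive MTDC grid with one slack bus and an arbitrary connected topology. Up to an arbitrarily small power of the radius, it is determined by the sizes of the network's neighborhoods. Absolute feedback is unnecessary for scalability when the growth exponent exceeds one. When growth is linear, no feedback in this class is scalable, even if it is nonlinear or time-varying in the sense of Theorem~\ref{th:lower}.

The result concerns asymptotic scaling and is not a practical design. The range $h$ in our proof is exponential in $1/\delta$ and very large even for $\delta=1$. The law~\eqref{eq:law} cancels the line currents exactly, and we have not analyzed imperfect cancellation. The size-independent bound applies to the mean variance, while for the worst terminal we prove only $O(n^\delta)$. Finally, the two bounds do not meet at the critical dimension. Whether time-invariant static feedback of one fixed range can achieve polylogarithmic variance on a line is left open.

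\end{document}
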